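# On inconsistency of the posterior distribution of the number of components in finite mixture models

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A finite mixture model with a prior on the number of components is generally expected to recover that number when the model is correct and identifiable. Doob's theorem guarantees this at almost every parameter value. We show that it can fail at the remaining values, in a standard model with standard priors. In a mixture of right-skewed skew-normal densities, if 28 or more of the true components have the same normal part, then the posterior probability of the true number of components tends to zero almost surely. This holds for every continuous positive prior density on the components and every symmetric Dirichlet prior on the weights. The overestimation can be arbitrarily large, and the densities at which it occurs are dense in $L_1$. A repulsive prior restores consistency exactly when it vanishes faster than every power of the distance between components. We also construct an analytic model in which the failure occurs with two true components.

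Keywords: BAYES FACTOR, LEARNING COEFFICIENT, POSTERIOR CONSISTENCY, REPULSIVE PRIOR, SKEW-NORMAL DISTRIBUTION.

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent observations modelled by the finite mixture

$$f(x)=\sum_{j=1}^k w_j f(x|\theta_j). \tag{1}$$

The family $f(x|\theta)$, called the base model, is known. As in Richardson and Green (1997), a prior is placed on $k$, the weights and the component parameters. We suppose throughout that the true density $f_0$ has the form (1) with $k_0$ distinct components. The question is whether the posterior distribution of $k$ settles on $k_0$.

Cheng and Sahu (2002) sought conditions on the base model alone that make the mixture posterior consistent. For bounded $k$ they showed how the conditions of Barron *et al.* (1999) carry over to (1). This gives consistency in Hellinger distance. It does not determine $k$, because every Hellinger neighborhood of $f_0$ contains mixtures with more than $k_0$ components.

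For $k$ itself, Nobile (1994) and Miller (2023) use Doob's theorem to prove consistency in identifiable mixture models outside an unspecified null set of parameters. Results at a given parameter, such as those of Chambaz and Rousseau (2008), Rousseau and Mengersen (2011) and Guha *et al.* (2021), require linear independence of the component densities and their derivatives. The familiar failures involve priors with infinitely many components (Miller and Harrison, 2014) or an incorrect base model (Cai *et al.*, 2021). These results leave open whether the null set can be removed when the base model is regular, its mixtures are identifiable and the prior density is positive.

We show that it cannot. Our main example is the skew-normal family of Azzalini (1985), whose mixtures are in routine Bayesian use (Frühwirth-Schnatter and Pyne, 2010). Ho and Nguyen (2019) found that skew-normal mixtures have singular Fisher information when several components share a normal part. With $k_0$ components, the parameters in the singular directions are held in place by a sum of squares. We show that a few extra components can cancel this sum, and so loosen all of these parameters at once. The prior mass gained grows with the number of singular directions, while the cost of the extra components does not.

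In the terminology of Watanabe (2009), the learning coefficient can therefore *decrease* when a correct model is enlarged. Monotonicity of these coefficients is among the assumptions in the consistency theory of the singular BIC (Drton and Plummer, 2017). The closest mathematical precedent is the example of Varchenko (1976), in which the decay of an oscillatory integral worsens when a definite form is deformed into an indefinite one.

Section 2 introduces the base model. Section 3 states and proves the main theorem. Section 4 determines which repulsive priors remove the difficulty, and Section 5 gives an example with $k_0=2$.

## 2 Base Model and Assumptions

Let $\theta=(\mu,v,\delta)$ with $v>\delta^2$, and put $t=v-\delta^2$. The skew-normal distribution is the law of

$$\mu+\sqrt t\,Z_1+\delta|Z_2|, \tag{2}$$

where $Z_1,Z_2$ are independent standard normal variables. We call $N(\mu,t)$ its *normal part*. Write $\varphi(x|\mu,t)$ for the $N(\mu,t)$ density, $\Phi$ for the standard normal distribution function, and $\Psi=2\Phi-1$. The density and moment generating function of (2) are

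$$f(x|\theta)=2\varphi(x|\mu,v)\,\Phi\!\left(\frac{\delta(x-\mu)}{\sqrt{vt}}\right),\qquad \mathcal M_\theta(z)=e^{\mu z+vz^2/2}\{1+\Psi(\delta z)\}.$$

Differentiation of $\mathcal M_\theta$ gives

$$\partial_v f=\tfrac12\partial_\mu^2 f,\qquad \partial_\delta f=\sqrt{2/\pi}\;\partial_\mu\varphi(x|\mu,v-\delta^2). \tag{3}$$

Related identities underlie the analysis of Ho and Nguyen (2019).

**Assumption (C1).** The true density is $f_0=\sum_{a=1}^{k_0}p_af(\cdot|\theta_a^0)$, where the $\theta^0_a=(\mu_a,v_a,\delta_a)$ are distinct, $p_a>0$ and $\delta_a>0$.

**Assumption (C2).** The prior density $\pi(\theta)$ is continuous and positive at each $\theta_a^0$.

Put $t_a=v_a-\delta_a^2$. Two true components belong to the same *class* if they have the same $(\mu_a,t_a)$. Ho and Nguyen call such components homologous. In the stochastic frontier reading of (2) (Aigner *et al.*, 1977), a class consists of groups that differ only in their scale of inefficiency. Let $e$ be $k_0$ minus the number of classes.

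**Lemma 1**

*The functions $e^{\mu z+vz^2/2}$ and $e^{\mu z+vz^2/2}\Psi(\delta z)$, for real $\mu,v$ and $\delta>0$, are linearly independent over the polynomials in $z$.*

Proof: For the exponentials alone, compare growth as $z\to+\infty$. Let $\mathbb K$ be the field generated by these exponentials and the polynomials. It is closed under differentiation and contains the derivative of $\Psi(\delta z)$. It remains to exclude a relation

$$\sum_{i=1}^m R_i\Psi(b_iz)\in\mathbb K,\qquad 0\ne R_i\in\mathbb K,\quad 0<b_1<\cdots<b_m.$$

Take such a relation with $m\geq1$ minimal and $R_1=1$. Differentiating and using minimality shows that every $R_i$ is constant. Hence $\exp(b_1^2z^2/2)\sum_iR_i\{1-\Psi(b_iz)\}$ belongs to $\mathbb K$. Its asymptotic series at $+\infty$ is a nonzero multiple of the divergent Mills series $\sum_l(-1)^l(2l-1)!!\,(b_1z)^{-2l-1}$.

However, an element of $\mathbb K$ of exact order $1/z$ differs from a rational function by an exponentially small amount, as is seen by keeping the dominant exponential in its numerator and denominator. Its asymptotic series therefore converges for large $z$. This is a contradiction. □

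By Lemma 1 and (3), on $\delta>0$ the base model has nonsingular Fisher information and its finite mixtures are identifiable. The Fisher information of the true mixture has nullity $e$. Our results hold whether or not $\pi$ is restricted to $\delta>0$. If $\pi$ is uniform on a bounded open set with closure in $\{0<\delta<\sqrt v\}$, the assumptions of Cheng and Sahu (2002) also hold, since the bracketing entropy is finite and $|\log f(x|\theta)|\le C(1+x^2)$.

Here and below, $c$ and $C$ are positive constants that may depend on $f_0$, the prior and the number of components. Near $\theta_a^0$ write

$$\theta=\theta_a^0+(\xi,\nu,d),\qquad \tilde\ell=\max(|\xi|,|\nu|^{1/2}),\qquad \ell=\max(\tilde\ell,|d|^{1/2}).$$

Define polynomials $H_q$ and $J_{aq}$ by

$$e^{\xi z+\nu z^2/2}=\sum_{q\ge0}H_q(\xi,\nu)z^q,\qquad J_{aq}(\xi,\nu,d)=\int_0^dH_q(\xi,\nu-2\delta_ay-y^2)\,dy.$$

Thus $H_1=\xi$, $H_2=(\xi^2+\nu)/2$, $J_{a0}=d$, and $H_q(\tau\xi,\tau^2\nu)=\tau^qH_q(\xi,\nu)$. For $a$ in class $A$, put

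$$f_{aq}=\partial_\mu^qf(\cdot|\theta_a^0),\qquad g_{Aq}=\sqrt{2/\pi}\;\partial_\mu^{q+1}\varphi(\cdot|\mu_a,t_a).$$

The functions $g_{Aq}$ are common to the whole class. Fix $\varepsilon>0$ with $\int \exp(3\varepsilon x^2)f_0(x)dx<\infty$, and let

$$\|g\|=\sup_x \frac{|g(x)|}{\exp(\varepsilon x^2)f_0(x)},\qquad \chi^2(f)=\int\frac{(f-f_0)^2}{f}.$$

**Lemma 2**

*There are disjoint neighborhoods $N_a$ of the $\theta_a^0$ on which $\theta\mapsto f(\cdot|\theta)$ is Lipschitz for $\|\cdot\|$ and, for every $N\ge2$,*

$$\Big\|f(\cdot|\theta)-\sum_{q=0}^NH_q(\xi,\nu)f_{aq}-\sum_{q=0}^{N-2}J_{aq}(\xi,\nu,d)g_{Aq}\Big\|\le C_N\ell^{N+1}. \tag{4}$$

*If a mixture $f$ gives weight at least $p_a/2$ to each $N_a$, then $\chi^2(f)\le C\|f-f_0\|^2$.*

Proof: We have $\Phi'(u)/\Phi(u)\le C(1+|u|)$. Locally uniformly in $\theta$, this gives

$$|\nabla_\theta\log f(x|\theta)|\le C(1+x^2),\qquad \varphi(x|\mu,t)\le C(1+|x|)f(x|\theta).$$

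On a small neighborhood, $f(x|\theta)/f(x|\theta_a^0)$ therefore lies between $c\exp(-\varepsilon x^2/2)$ and $C\exp(\varepsilon x^2/2)$. Each parameter derivative of $f(x|\theta)$ or $\varphi(x|\mu,t)$ is bounded by a polynomial in $|x|$ times $f(x|\theta)$, and so is bounded in $\|\cdot\|$. This proves the Lipschitz property.

By (3),

$$f(\cdot|\theta)=f(\cdot|\mu_a+\xi,v_a+\nu,\delta_a)+\sqrt{2/\pi}\int_0^d\partial_\mu\varphi(\cdot|\mu_a+\xi,\,t_a+\nu-2\delta_ay-y^2)\,dy.$$

Expand both terms by Taylor's theorem and replace each variance derivative by $\frac12\partial_\mu^2$. This gives (4). The last assertion follows from $f\ge c\exp(-\varepsilon x^2)f_0$. □

We take the $N_a$ small enough that, on each of them, $\ell\le1$ and $\pi$ is bounded above and away from zero.

## 3 Mixtures of the Base Model

The number of components has prior probabilities $\rho_k$, with finite or infinite support. Given $k$, the weights are Dirichlet$(\gamma,\ldots,\gamma)$ for some $\gamma>0$, and independently the $\theta_j$ are a sample from $\pi$. Call this conditional prior $\Pi_k$. With $\gamma=1$ and bounded $k$ this is, up to labelling, the prior of Cheng and Sahu (2002). Write $\Pi(\cdot|X^n)$ for the posterior.

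We now state the main result. Its proof rests on Theorems 2 and 3.

**Theorem 1**

*Suppose that Assumptions (C1) and (C2) hold and that some class has $r$ members.*

*(a) If $r\ge28$ and $\rho_{k_0+4}>0$, then almost surely*

$$\Pi(k\le k_0+1\,|\,X^n)\le n^{-(3r-83)/28+o(1)}\longrightarrow0.$$

*(b) Suppose that every other class has one member. If $M\ge2$ is even, $r\ge8M^2$ and $\rho_{k_0+4M-3}>0$, then almost surely*

$$\Pi(k\ge k_0+M\,|\,X^n)\longrightarrow1.$$

There is no further restriction on the true weights or on the $\delta_a$. When all $\rho_k$ are positive, part (b) gives more than $\sqrt{r/8}-2$ spurious components. We do not claim that 28 is the least possible value, and we do not identify the limit of the posterior of $k$.

The exceptional parameters form a Lebesgue null set, as they must. The corresponding densities are nevertheless $L_1$-dense among all densities on the line. Indeed, finite normal mixtures are dense, each normal is a limit of right-skewed components, and one component can then be replaced by 28 with the same normal part and nearly equal values of $\delta$.

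Let $F$ and $F_0$ be the distribution functions of $f$ and $f_0$, and define

$$Z_{kn}=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,d\Pi_k(f),$$

$$V_k^-(\eta)=\Pi_k\{\chi^2(f)\le\eta^2\},\qquad V_k^+(\eta)=\Pi_k\{\sup|F-F_0|\le\eta\}.$$

Then $\Pi(k|X^n)$ is proportional to $\rho_kZ_{kn}$. The next lemma is a version of the usual prior mass and testing argument.

**Lemma 3**

*(i) If $V_k^-(\eta)\ge c\eta^\lambda$ for small $\eta$, then $Z_{kn}\ge n^{-\lambda/2+o(1)}$ almost surely.*

*(ii) If $V_k^+(\eta)\le C\eta^\lambda$ for small $\eta$, then $Z_{kn}\le n^{-\lambda/2+o(1)}$ almost surely.*

Proof: Consider $N\le n<2N$ with $N=2^l$.

For (i), let $Y_n$ be the average of $\prod_{i\le n}f_0(X_i)/f(X_i)$ under $\Pi_k$ conditioned on $\chi^2(f)\le1/N$. Jensen's inequality gives

$$Z_{kn}\ge V_k^-(N^{-1/2})/Y_n. \tag{5}$$

Since $E_0(f_0/f)=1+\chi^2(f)$, the sequence $Y_n$ is a submartingale with $E_0Y_{2N}\le \exp(2)$. Its maximum over the block exceeds $l^2$ with probability at most $Cl^{-2}$. The Borel–Cantelli lemma gives (i).

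For (ii), put $\eta=N^{-1/2}\log N$. Write $Z_{kn}=Z'_n+Z''_n$, where $Z_n'$ is the integral over $\sup|F-F_0|\le\eta$. This is a nonnegative martingale, so its maximum exceeds $l^2V_k^+(\eta)$ with probability at most $l^{-2}$.

Let $B_n$ be the event that the empirical distribution function is uniformly within $\eta/2$ of $F_0$. Under any law, a uniform deviation greater than $u$ has probability at most $2\exp(-2nu^2)$ (Massart, 1990). Applying this under $f_0$, and under each $f$ contributing to $Z_n''$, bounds both $P_0(B_n^c)$ and $E_0(Z_n''1_{B_n})$ by $2\exp\{-(\log N)^2/2\}$. This is smaller than every power of $n^{-1}$ for large $n$. Markov's inequality and the Borel–Cantelli lemma finish the proof. □

### 3.1 Lower Bounds for the Prior Mass

Put

$$\lambda_0=4k_0-1-\frac e2,\qquad \Gamma_R=\frac{r-1}2-R-\frac{2r-11}R. \tag{6}$$

**Theorem 2**

*Under Assumptions (C1) and (C2), the following hold for small $\eta$.*

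*(i) $V^-_{k_0}(\eta)\ge c\eta^{\lambda_0}$.*

*(ii) If some class has $r$ members and $R\ge4$ is an integer, then $V^-_{k_0+R-3}(\eta)\ge c\eta^{\lambda_0-\Gamma_R}$.*

Proof: By Lemma 2 it suffices to find parameter sets of the stated volumes on which $\|f-f_0\|=O(\eta)$. The prior density will be bounded below on these sets.

For (i), require

$$|w_a-p_a|,\ |\xi_a|,\ |\nu_a|\le\eta,\qquad |d_a|\le\eta^{1/2},\qquad \Big|\sum_{a\in A}p_ad_a\Big|\le\eta\ \text{ for each class }A. \tag{7}$$

Replacing $(w_a,\xi_a,\nu_a)$ by $(p_a,0,0)$ changes $f$ by $O(\eta)$. Then (4) with $N=3$ gives

$$f-f_0=\sum_A\Big(\sum_{a\in A}p_ad_a\Big)g_{A0}+O(\eta)=O(\eta).$$

The volume of (7) has order $\eta^{3k_0-1}\eta^{k_0-e}\eta^{e/2}=\eta^{\lambda_0}$.

For (ii), let the class be $A=\{1,\ldots,r\}$, and put $L=R-2$ and $\tau=\eta^{1/R}$. Make two changes to (7).

First replace component 1 by $L$ components. They share its weight in proportions $u_1,\ldots,u_L$, and have displacements $(\tau\xi_i,\tau^2\nu_i,\tau^2d_i)$ from $\theta_1^0$. In the rest of this proof $\xi_i,\nu_i,d_i$ denote these rescaled variables.

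Second, for $2\le a\le r$ let the displacement of $\delta_a$ be $\tau^2s_a$, and drop the restrictions in (7) on the skewness parameters of class $A$.

For bounded rescaled variables, (4) with $N=R-1$ gives

$$f-f_0=p_1\sum_{q=1}^{R-1}\tau^qU_qf_{1q}+\sum_{q=0}^{R-3}\tau^{q+2}U'_qg_{Aq}+O(\eta), \tag{8}$$

where

$$U_q=\sum_{i=1}^Lu_iH_q(\xi_i,\nu_i),$$

$$U_q'=p_1\sum_{i=1}^Lu_i\int_0^{d_i}H_q(\xi_i,\nu_i-2\delta_1y-\tau^2y^2)\,dy+\sum_{a=2}^rp_a\int_0^{s_a}H_q(0,-2\delta_ay-\tau^2y^2)\,dy.$$

Consider the point at which $\nu_i=-1$, $d_i=s_a=0$, and $(u_i,\xi_i)$ is the $L$-point Gauss quadrature rule for the standard normal law. Quadrature is a familiar device for matching moments of mixtures; see Wu and Yang (2020). The rule has positive weights and distinct nodes, and is exact to degree $2L-1\ge R-1$. The polynomial $H_q(\cdot,-1)$ has degree $q$ and, for $q\geq1$, standard normal mean zero. Hence $U=U'=0$ at this point, for every $\tau$.

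We check that $(U,U')$ has surjective derivative there. Suppose $\sum_qc_qU_q$ has zero derivative in $(u,\xi)$, with $u$ restricted to the simplex. Then $P=\sum_{q=1}^{R-1}c_qH_q(\cdot,-1)$ takes a common value at the $L$ nodes and has zero derivative at each. As its degree is less than $2L$, it is constant, so every $c_q=0$. Next, $U$ does not depend on $d$, and

$$\partial U_q'/\partial d_i=p_1u_iH_q(\xi_i,-1),\qquad 0\le q\le L-1,$$

is a nonsingular matrix of Vandermonde type. This proves surjectivity.

By the inverse function theorem, $(U,U')$ can be completed to a coordinate system on a neighborhood of this point, uniformly for small $\tau$. The part of that neighborhood on which

$$|U_q|\le\tau^{R-q}\quad(1\le q\le R-1),\qquad |U_q'|\le\tau^{R-2-q}\quad(0\le q\le R-3)$$

therefore has volume at least $c\tau^{(R-1)^2}$. On this set (8) is $O(\eta)$. Undoing the rescaling multiplies the volume by $\tau^{5L+2(r-1)}$.

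In part (i), the location and scale of component 1 and the skewness parameters of class $A$ contributed the factor $\eta^{3+(r-1)/2}$. That factor has now been replaced by

$$\tau^{(R-1)^2+5(R-2)+2(r-1)}=\eta^{3+R+(2r-11)/R}.$$

The other factors are unchanged, and (ii) follows. □

For use in Section 4, note that the components constructed in (ii) are at mutual distance at least $c\tau$.

### 3.2 Upper Bounds for the Prior Mass

The bound in the other direction is as follows. We prove it after three lemmas.

**Theorem 3**

*Suppose that Assumptions (C1) and (C2) hold, $M\ge2$ is even and $k\le k_0+M-1$. For small $\eta$,*

$$V_k^+(\eta)\le C\eta^{4k_0-1-e+e/M}.$$

*If $k<k_0$, then $V_k^+(\eta)=0$ for small $\eta$.*

The first lemma adapts the deconvolution argument of Kalai *et al.* (2010). We use the fact that convolution with a normal density does not increase the number of sign changes of a bounded integrable function (Karlin, 1968). A bound on the number of sign changes is also preserved under pointwise limits.

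**Lemma 4**

*If $P_i$ is a real polynomial of degree at most $q_i$ and $b_i>0$, then*

$$g(x)=\sum_{i=0}^LP_i(d/dx)\,\varphi(x|\xi_i,b_i)$$

*has at most $2L+\sum_iq_i$ sign changes.*

Proof: The case $L=0$ is clear. For the inductive step, relabelling and a limiting argument let us assume that $b_L<b_i$ for $i<L$. Apply the inductive hypothesis to $g_1=\sum_{i<L}P_i(d/dx)\varphi(\cdot|\xi_i,b_i-b_L)$.

On a short interval about $\xi_L$, replace $g_1$ by a step function with $q_L+1$ steps, chosen by finite differences to approximate $P_L(d/dx)$ applied to the point mass at $\xi_L$. This adds at most $q_L+2$ sign changes. Convolve with $\varphi(\cdot|0,b_L)$ and let the interval shrink. The result converges pointwise to $g$. □

Inequalities of the next kind were introduced for normal mixtures by Ho and Nguyen (2016). We need an explicit exponent, with no lower bound on the weights.

**Lemma 5**

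*Let $w_j\ge0$ and $\tilde\ell_j=\max(|\xi_j|,|\nu_j|^{1/2})\le1$ for $1\le j\le L$. Put $m_q=\sum_jw_jH_q(\xi_j,\nu_j)$. Then*

$$\sum_jw_j\tilde\ell_j^{\,2L}\le C_L\max_{1\le q\le2L}|m_q|. \tag{9}$$

Proof: We use induction on $L$. Write $m$ for the maximum in (9), and suppose that along some sequence the ratio of $m$ to the left side tends to zero. Replacing $(\xi_j,\nu_j)$ by $(\kappa\xi_j,\kappa^2\nu_j)$ with $\kappa\ge1$ does not increase this ratio. We may thus assume that $\max_j\tilde\ell_j=1$ and that every $(\xi_j,\nu_j)$ converges.

Let $I$ be the set of indices with limit $(0,0)$, and let $I'$ be its complement, which is nonempty. Put $N=2|I|$ and $W=\sum_{I'}w_j$. By the inductive hypothesis, or trivially if $I$ is empty,

$$\sum_Iw_j\tilde\ell_j^{\,N}\le C(m+W). \tag{10}$$

We claim that eventually

$$W\le C\max_{N<q\le2L}\Big|\sum_{I'}w_jH_q(\xi_j,\nu_j)\Big|. \tag{11}$$

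Otherwise, dividing by $W$ and taking limits gives a convex combination $\psi(z)$ of nonconstant functions $\exp(\xi z+\nu z^2/2)$ whose Taylor coefficients of orders $N+1,\ldots,2L$ vanish. Let $P$ be its Taylor polynomial of degree $N$. By Lemma 1, $\{\psi(z)-P(z)\}\exp(z^2)$ is not identically zero. It is the moment generating function of a function $g$ of the form in Lemma 4, which has at most $2|I'|+N=2L$ sign changes.

The moments of $g$ of orders $0,\ldots,2L$ vanish. But some nonzero polynomial of degree at most $2L$ agrees in sign with $g$, and so has a positive integral against it. This contradiction proves (11).

For $q>N$, the contribution of $I$ to $m_q$ is $o(m+W)$, by (10). Hence (11) gives $W\le Cm$. Together with (10), this bounds the left side of (9) by $Cm$, contrary to the choice of sequence. □

Return to the mixture (1). Let $I_a=\{j:\theta_j\in N_a\}$, and let $I_0$ contain the remaining indices. For $j\in I_a$, displacements are measured from $\theta_a^0$. Define

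$$m_{aq}=\sum_{j\in I_a}w_jH_q(\xi_j,\nu_j)-p_a1_{\{q=0\}},\qquad 0\le q\le2M,$$

$$m'_{Aq}=\sum_{a\in A}\sum_{j\in I_a}w_jJ_{aq}(\xi_j,\nu_j,d_j),\qquad 0\le q\le2M-2,$$

$$D=\sum_{j\in I_0}w_j+\sum_{a,q}|m_{aq}|+\sum_{A,q}|m'_{Aq}|,\qquad S=\sum_{j\notin I_0}w_j\ell_j^{2M}.$$

**Lemma 6**

*Let $M\geq2$ be even and $k\le k_0+M-1$. If $\eta=\sup|F-F_0|$ is sufficiently small, then $D+S\le C\eta$.*

Proof: Otherwise there is a sequence of mixtures with $\eta\to0$ and $\eta/(D+S)\to0$. Pass to a subsequence on which the index sets are fixed and each $\theta_j$ either converges to a true component or stays away from all of them. Move indices of the second kind into $I_0$. This changes $D+S$ by at most a bounded factor. Now $\ell_j\to0$ for $j\notin I_0$.

Put $S_1=\sum_{j\notin I_0}w_j\ell_j^{2M+1}$, so that $S_1=o(S)$. By (4), in $L_1$,

$$f-f_0=\sum_{a,q}m_{aq}f_{aq}+\sum_{A,q}m'_{Aq}g_{Aq}+\sum_{j\in I_0}w_jf(\cdot|\theta_j)+O(S_1). \tag{12}$$

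We first show that

$$D=O(\eta+S_1). \tag{13}$$

If not, take a subsequence on which $(\eta+S_1)/D\to0$ and all the coefficients in (12), divided by $D$, converge. Their limits are not all zero. For $j\in I_0$, let $\omega_j\ge0$ be the limit of $w_j/D$.

Integration of (12) shows that $\sum_{I_0}\omega_jF(\cdot|\theta_j)$ converges uniformly on the line. Thus the laws (2) with $\omega_j>0$ are tight. Their parameters are therefore bounded: symmetrization bounds $t$ and $\delta$, and then $\mu$ is bounded too. We may assume that they converge to limits $\theta_j^*$, possibly with $t=0$, none of which is a true component. Taking moment generating functions in the limit of (12) gives

$$\sum_aP_a(z)\mathcal M_{\theta_a^0}(z)+\sum_AzQ_A(z)\exp(\mu_Az+t_Az^2/2)+\sum_{\omega_j>0}\omega_j\mathcal M_{\theta_j^*}(z)=0.$$

Here $(\mu_A,t_A)$ describes the normal part of class $A$, and the polynomials $P_a,Q_A$ carry the remaining limiting coefficients.

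By Lemma 1, the coefficient of $\exp(\mu_az+v_az^2/2)\Psi(\delta_az)$ vanishes. So $P_a$ is a nonnegative constant, namely the sum of the $\omega_j$ with $\theta_j^*=(\mu_a,v_a,-\delta_a)$. Setting $z=0$ gives $\sum_aP_a+\sum_j\omega_j=0$. Thus all $P_a$ and $\omega_j$ vanish, and then so do all $Q_A$. This contradiction proves (13).

In particular $D\to0$. Every $I_a$ is therefore nonempty, and so has at most $M$ members. Lemma 5, with zero weights added if necessary, gives

$$\sum_{j\notin I_0}w_j\tilde\ell_j^{\,2M}\le CD. \tag{14}$$

Since $H_{2M-2}(0,\nu)=(\nu/2)^{M-1}/(M-1)!$ and $M$ is even, the terms of $J_{a,2M-2}$ involving $d$ alone sum to

$$-\delta_a^{M-1}d^M/M!+O(|d|^{M+1}).$$

Every other term is $O(\tilde\ell^{\,i}|d|^{M-i/2})$ for some $1\le i\le2M-2$. As $\delta_a>0$, Young's inequality gives, for small $\ell$,

$$-J_{a,2M-2}(\xi,\nu,d)\ge c\,d^M-C\tilde\ell^{\,2M}.$$

Multiply by $w_j$, sum over each class and use (14). We obtain $\sum_{j\notin I_0} w_jd_j^M\le CD$, and hence $S\le CD$. With (13) this gives $D+S=O(\eta)+o(S)$, a contradiction. □

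Proof of Theorem 3: Suppose $\sup|F-F_0|\le\eta$ with $\eta$ small. By Lemma 6, each $I_a$ contains a component of weight at least $p_a/(2k)$. In particular $k\ge k_0$. Choose one such component for each $a$ and call it *leading*. There are finitely many choices of labels, so fix one.

Hold the weights and parameters of the other components fixed. Lemma 6 gives the following successive restrictions on the leading components.

- The bounds on $m_{a0}$ confine the $k_0-1$ free weights to intervals of length $C\eta$.
- Given these, the bounds on $m_{a1}$ and then $m_{a2}$ confine each $\xi$, and then each $\nu$, to an interval of length $C\eta$.
- The bound on $S$ gives $|d|\le C\eta^{1/M}$ for each leading component.
- In each class, the bound on $m'_{A0}$ confines one $d$ to an interval of length $C\eta$, given the others.

The volume is thus at most

$$C\eta^{3k_0-1}\,\eta^{k_0-e}\,\eta^{e/M}. \tag{15}$$

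The leading components contribute bounded factors to the prior density. Each remaining factor $w^{\gamma-1}\pi(\theta)$ is integrable. This proves the theorem. □

### 3.3 Completing the Proof of Theorem 1

For part (a), take $M=2$ in Theorem 3 and $R=7$ in Theorem 2. Lemma 3 gives, almost surely,

$$\max_{k\le k_0+1}Z_{kn}\le n^{-\lambda_0/2+o(1)},\qquad Z_{k_0+4,n}\ge n^{-(\lambda_0-\Gamma_7)/2+o(1)}.$$

By (6), $\Gamma_7=(3r-83)/14$, and (a) follows.

For part (b) we have $e=r-1$. Take $R=4M$. The exponent in Theorem 3 exceeds that in Theorem 2(ii) by

$$\frac{r-1}M-4M-\frac{2r-11}{4M}=\frac{2r+7-16M^2}{4M}>0.$$

Hence $Z_{kn}/Z_{k_0+4M-3,n}\to0$ almost surely for each $k\le k_0+M-1$. This proves (b). □

We record two consequences. First, the prior mass of the set where the Kullback–Leibler divergence from $f_0$ is at most $\eta^2$ lies between $V_k^-(\eta)$ and $V_k^+(\eta)$. The learning coefficient is the exponent of this mass as a power of $\eta^2$. It equals $\lambda_0/2$ for $k_0$ components, and is at most $\lambda_0/2-(3r-83)/28$ for $k_0+4$ components.

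Second, a fixed additional penalty of BIC type does not restore consistency. Multiplying $\rho_k$ by $n^{-bk}$ changes the odds of $k_0$ against $k_0+4$ by the factor $n^{4b}$. These odds still tend to zero when $3r>83+112b$.

## 4 Repulsive Priors

Keep the Dirichlet weights, but give the component parameters a joint density proportional to

$$h\Big(\min_{i\ne j}|\theta_i-\theta_j|\Big)\prod_{j=1}^k\pi(\theta_j), \tag{16}$$

where $h:(0,\infty]\to(0,1]$ is nondecreasing. Priors of this form are studied by Petralia *et al.* (2012) and Xie and Xu (2020).

**Theorem 4**

*Suppose that Assumptions (C1) and (C2) hold, the prior is (16), and $\rho_k>0$ exactly for $k\le K$, where $k_0\le K<\infty$.*

*(i) If $h(u)=O(u^b)$ as $u\to0$ for every $b>0$, then $\Pi(k=k_0|X^n)\to1$ almost surely.*

*(ii) Otherwise there is an $r_0$, depending only on $h$, such that $\liminf_n\Pi(k=k_0|X^n)=0$ almost surely whenever some class has at least $r_0$ members and $K\ge k_0+4$.*

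Proof: The density (16) is at most a constant times the product density, and is comparable with it when the components are well separated. Theorems 2(i) and 3 therefore remain valid.

For (i), fix $k>k_0$, an even $M\ge k-k_0+1$, and $0<\kappa<1/(2M)$. The prior probability that two components are within $\eta^\kappa$ is $O(\eta^b)$ for every $b$. Exclude this event, and suppose that $\sup|F-F_0|\le\eta$.

By Lemma 6 the leading components have $\ell\le C\eta^{1/(2M)}$. Every other component in a neighborhood $N_a$ thus has $\ell\ge c\eta^\kappa$. The bounds on $S$ and $D$ now show that all nonleading weights are at most $C\eta_1$, where $\eta_1=\eta^{1-2M\kappa}$.

Transfer these weights to a leading component. This gives a $k_0$-component mixture with $\sup|F-F_0|\le C\eta_1$. Lemma 6 with $M=2$ then gives $|d|\le C\eta_1^{1/2}$ for the leading components. Repeat the count in (15), and integrate one nonleading weight over $(0,C\eta_1)$. We obtain

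$$V_k^+(\eta)\le C\eta^{4k_0-1-e}\,\eta_1^{e/2+\gamma}.$$

For small $\kappa$ the exponent of $\eta$ exceeds $\lambda_0$. Lemma 3 gives $Z_{kn}/Z_{k_0n}\to0$ almost surely. The same holds for $k<k_0$ by Theorem 3, which proves (i).

For (ii), there are $b>0$ and a sequence $u\to0$ along which $h(u)\ge u^b$. The components constructed in Theorem 2(ii), with $R=7$, are $c\eta^{1/7}$ apart. Along a sequence $\eta\to0$ we therefore have

$$V^-_{k_0+4}(\eta)\ge c\eta^{\lambda_0-\Gamma_7+b/7}.$$

Choose $r_0>(83+2b)/3$, so that this exponent is less than $\lambda_0$. Apply (5) and Markov's inequality with $n=N=\lfloor\eta^{-2}\rfloor$. Together with the upper bound for $Z_{k_0n}$, this gives $Z_{k_0n}/Z_{k_0+4,n}\to0$ in probability along the sequence. Convergence is almost sure along a further subsequence. □

Thus, for the base model restricted to $\delta>0$ and a continuous positive $\pi$, the condition in (i) is necessary and sufficient for consistency at every true mixture and every finite $K\ge k_0$. It holds for $h(u)=\exp(-1/u)$ and fails for $h(u)=u/(1+u)$.

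## 5 Example: A Mixture with Two Components

The large number of components in Theorem 1 is not needed in other base models. Let $\theta=(\alpha,s)\in(-2,2)\times(-1,1)^3$, and put

$$T(\theta)=\big(\alpha,\ \alpha^2,\ \alpha^3,\ s,\ (1+3\alpha)|s|^2\big)\in\mathbb R^7,\qquad B(\theta)=\{(\alpha^2-1)^2+|s|^2\}^6.$$

For $(x,y)\in[0,1]\times[0,1]^4$ define

$$f(x,y|\theta)=1+\varepsilon\Big\{\sum_{l=1}^7T_l(\theta)\cos(l\pi x)+B(\theta)\exp(\theta\cdot y)\cos(8\pi x)\Big\},$$

where $\varepsilon>0$ is small enough that $f\ge1/2$.

This model is bounded and analytic, with nonsingular Fisher information everywhere. Every mixing distribution $G$ is identifiable. Indeed, $\int B(\theta)\exp(\theta\cdot y)dG$ determines $G$ away from the two zeros $(\pm1,0)$ of $B$, and the total mass and the mean of $\alpha$ determine the rest.

Let $f_0$ be the equal mixture of the components at $(1,0)$ and $(-1,0)$. Use the prior of Section 3 with $\pi$ uniform and $\rho_3>0$. Lemma 3 applies unchanged, with $F$ the distribution function of the $x$ coordinate. Integration by parts shows that if $\sup|F-F_0|\le\eta$, then $\sum_jw_jT(\theta_j)$ is within $C\eta$ of its true value.

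For small $\eta$ this is impossible with $k=1$. With $k=2$, the first three moments of $\alpha$ place $(w_1,\alpha_1,\alpha_2)$ within $C\eta$ of $(1/2,1,-1)$, after relabelling. The other coordinates give $s_1+s_2=O(\eta)$ and $2|s_1|^2-|s_2|^2=O(\eta)$. Hence $|s_1|=O(\eta^{1/2})$ and

$$V_2^+(\eta)\le C\eta^{3+3+3/2}=C\eta^{15/2}.$$

With $k=3$, put $\tau=\eta^{1/12}$, $\alpha_3=-1+\tau\beta$ and $s_j=\tau\sigma_j$. Consider the seven functions formed by the errors in the first three moments of $\alpha$, the vector $\sum_jw_j\sigma_j$, and $\sum_jw_j(1+3\alpha_j)|\sigma_j|^2$. For a unit vector $u$, they vanish at

$$w=(\tfrac12,\tfrac14,\tfrac14),\qquad (\alpha_1,\alpha_2,\beta)=(1,-1,0),\qquad (\sigma_1,\sigma_2,\sigma_3)=(u,0,-2u).$$

At this point the first three have nonsingular derivative in $(w_1,\alpha_1,\alpha_2)$, with $w_3$ fixed, and they do not involve the $\sigma_j$. The last four have derivative of rank four in $(\sigma_1,\sigma_2)$.

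Bound the first three functions by $\eta$, the next three by $\eta/\tau$, and the last by $\eta/\tau^2$. As in Theorem 2, this defines a set of volume at least $c\eta^7\tau^{-5}$ near the displayed point. Undoing the rescaling multiplies the volume by $\tau^{10}$. On this set the implicit function theorem gives $\alpha_1-1=O(\tau)$ and $\alpha_2+1=O(\tau)$. Thus every $B(\theta_j)=O(\eta)$, and $\sup|f-f_0|=O(\eta)$. Consequently

$$V_3^-(\eta)\ge c\eta^{7+5/12}.$$

Lemma 3 now gives $\Pi(k\le2|X^n)\le n^{-1/24+o(1)}$ almost surely. When the prior allows at most three components, the posterior converges to $k=3$ although $k_0=2$.

## REFERENCES

Aigner, D., Lovell, C. A. K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models, *Journal of Econometrics*, **6**, 21–37.

Azzalini, A. (1985). A class of distributions which includes the normal ones, *Scandinavian Journal of Statistics*, **12**, 171–178.

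Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems, *Annals of Statistics*, **27**, 536–561.

Cai, D., Campbell, T. and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components, in *Proceedings of the 38th International Conference on Machine Learning*, pp. 1158–1169.

Chambaz, A. and Rousseau, J. (2008). Bounds for Bayesian order identification with application to mixtures, *Annals of Statistics*, **36**, 938–962.

Cheng, R. C. H. and Sahu, S. K. (2002). On strong consistency of posterior distributions in finite mixture models with unknown number of components, manuscript, University of Southampton.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models (with discussion), *Journal of the Royal Statistical Society*, B, **79**, 323–380.

Frühwirth-Schnatter, S. and Pyne, S. (2010). Bayesian inference for finite mixtures of univariate and multivariate skew-normal and skew-t distributions, *Biostatistics*, **11**, 317–336.

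Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling, *Bernoulli*, **27**, 2159–2188.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures, *Annals of Statistics*, **44**, 2726–2755.

Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions, *SIAM Journal on Mathematics of Data Science*, **1**, 730–758.

Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians, in *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 553–562.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford: Stanford University Press.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Annals of Probability*, **18**, 1269–1283.

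Miller, J. W. (2023). Consistency of mixture models with a prior on the number of components, *Dependence Modeling*, **11**. arXiv:2205.03384.

Miller, J. W. and Harrison, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components, *Journal of Machine Learning Research*, **15**, 3333–3370.

Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. PhD thesis, Carnegie Mellon University.

Petralia, F., Rao, V. and Dunson, D. B. (2012). Repulsive mixtures, in *Advances in Neural Information Processing Systems*, **25**.

Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components (with discussion), *Journal of the Royal Statistical Society*, B, **59**, 731–792.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models, *Journal of the Royal Statistical Society*, B, **73**, 689–710.

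Varchenko, A. N. (1976). Newton polyhedra and estimation of oscillating integrals, *Functional Analysis and Its Applications*, **10**, 175–196.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge: Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics*, **48**, 1981–2007.

Xie, F. and Xu, Y. (2020). Bayesian repulsive Gaussian mixture model, *Journal of the American Statistical Association*, **115**, 187–203.
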